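\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{proposition}[tm]{Proposition}
\newtheorem{remark}[tm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Volatility estimation from second moments of the noise]{Volatility estimation when only the second moments of the noise are known}
\author{Claude}
\date{Autonomous unpublished manuscript}
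\subjclass[2020]{Primary 62G05; Secondary 62C20, 62G20.}
\keywords{volatility estimation, microstructure noise, SIML method, minimax risk, relative entropy.}

\begin{abstract}
We study integrated volatility under microstructure noise that is restricted only through its second moments. First, for every deterministic sampling scheme and every compact convex set of noise covariance matrices, we show that the minimax risk among all estimators is, up to absolute constants, the value of an explicit convex program. Second, we show that the initial-noise adjusted estimator of J.~Akahori, R.~Namba and A.~Watanabe attains this risk, both for white noise and for classes of nonstationary noise with arbitrarily long memory. For white noise the rate is $n^{-1/5}$, or $n^{-1/6}$ if the noise may depend on the price. Third, we prove that a suitable cut-off makes this estimator consistent under any given stationary noise, whereas no estimator is consistent under all stationary noises at once.
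\end{abstract}

\maketitle

\section{Introduction}

\subsection{High-frequency statistics under second-moment assumptions}
High-frequency statistics recovers the integrated volatility of an It\^o process $X$ from the squares of its increments. Recorded prices $Y=X+v$ carry a microstructure noise $v$ that does not shrink with the mesh, so the increments have to be filtered before they are squared. The separating information maximum likelihood (SIML) method of N.~Kunitomo and S.~Sato \cite{KS,KSK} does this by diagonalizing the covariance matrix of the noise increments and keeping the $m$ least noisy coordinates.

J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW} showed that the Fourier estimator of P.~Malliavin and M.~E.~Mancino \cite{MM} arises in the same way, and that noise in the first observation biases both estimators. They proposed the initial-noise adjusted estimator
\begin{equation}\label{Vtilde}
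 \tilde V_m(Y):=\frac2m\sum_{l=1}^m\Bigg(\sum_{k=1}^n\sin\Big(\frac{kl\pi}{n+1}\Big)\Delta Y_k\Bigg)^2 .
\end{equation}
Their main result \cite[Proposition 4.2]{ANW} is that, for white noise,
\begin{equation}\label{source}
 \E[\tilde V_{m_n}(v)]\to0\qquad\text{if } m_n=o(n^{1/2}).
\end{equation}
R.~Okamoto \cite{O} has since proved consistency and asymptotic normality of \eqref{Vtilde}, and has constructed a bias correction. The noise there is i.i.d., independent of $X$, and has four moments.

The sine basis appears earlier in \cite{GJ,CC}. Under independent Gaussian noise the optimal rate is $n^{-1/4}$ \cite{GJ}, and localized sine statistics are efficient \cite{R,BHMR}. This rate survives under mixing or moving-average conditions with higher moments \cite{V,JLZ,LLV,DX}. By contrast, the Kunitomo--Sato construction and \eqref{source} use only the second moments of the noise. We determine what can be achieved with that information alone.

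Our main result, Theorem \ref{main}, gives the minimax risk among all estimators up to a factor of $160$. It holds at every sample size, for any number of assets, any deterministic asynchronous sampling scheme and any compact convex set of noise covariances. The noise may be independent of the price or depend on it arbitrarily, and the volatility is only bounded and adapted. To our knowledge no such characterization was known. For the estimator \eqref{Vtilde} we obtain the following.
\begin{enumerate}[{\bf (a)}]
\item Under the white noise assumption used to prove \eqref{source}, it is rate-optimal among all estimators. The rate is $n^{-1/5}$ for noise independent of the price, and $n^{-1/6}$ otherwise. It is also rate-optimal for the covariance of two assets sampled at different frequencies (Theorem \ref{white}).
\item Suppose only that the average of any $\ell$ consecutive noise terms has mean square at most $\rho(\ell)$. Then \eqref{source} holds uniformly over such noises if and only if $m_n\rho(n/m_n)\to0$, and the estimator is again rate-optimal (Proposition \ref{noise} and Theorem \ref{profile}).
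\item Given any competing estimator, one deterministic cut-off makes \eqref{Vtilde} uniformly consistent on every class in (b) on which the competitor is uniformly consistent (Theorem \ref{consistency}).
\end{enumerate}

Section \ref{sec:minimax} proves the general theorem, and Section \ref{sec:KS} applies it to estimators of Kunitomo--Sato type. Section \ref{sec:INA} treats dependent noise. Section \ref{sec:conc} lists what remains open.

\section{The minimax risk}\label{sec:minimax}

\subsection{The Problem}\label{Problem}
We write $\bS^k$ for the symmetric $k\times k$ matrices, $\preceq$ for their usual order, and $\sym M:=(M+M^\top)/2$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

Let $W$ be a Wiener process on a filtered probability space, and let
\[
 X_t=X_0+\int_0^tb(s)\dd s+\int_0^t\sigma(s)\dd W_s,\qquad t\in[0,1],
\]
take values in $\mathbb R^J$, with $b$ and $\sigma$ progressively measurable. We assume that
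\begin{equation}\label{bounded}
 \Sigma(t):=\sigma(t)\sigma(t)^\top\preceq I_J,\qquad \int_0^1|b(t)|^2\dd t\le1 .
\end{equation}
Other deterministic bounds reduce to these by a change of scale. The initial value $X_0$ is unrestricted. Given deterministic times $0\le t^j_0<\dots<t^j_{n^j}\le1$, we observe
\[
 Y^j_k=X^j_{t^j_k}+v^j_k,\qquad k=0,\dots,n^j,\quad j=1,\dots,J.
\]
The target is
\[
 \theta:=\int_0^1\tr\big(h(t)\Sigma(t)\big)\dd t,
\]
where $h:[0,1]\to\bS^J$ is a given integrable function.

Put $N=\sum_jn^j$ and $\Delta a_k=a_k-a_{k-1}$. Collect the normalized increments $\Delta Y^j_k/(\Delta t^j_k)^{1/2}$ in $\by\in\mathbb R^N$, and the noise in $\bv\in\mathbb R^{N+J}$. Then
\[
 \by=\bx+\nabla\bv,\qquad \bx=\int_0^1\Phi(t)\dd X_t .
\]
Here $\nabla$ is the matrix that forms normalized increments. The $N\times J$ matrix $\Phi(t)$ has row $(j,k)$ equal to $(\Delta t_k^j)^{-1/2}1_{(t^j_{k-1},t^j_k]}(t)\,e_j^\top$, where $e_j$ is the $j$th unit vector. Hence
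\begin{equation}\label{iso}
 \int_0^1\Phi(t)\Phi(t)^\top\dd t=I_N .
\end{equation}

Let $\cC\subset\bS^{N+J}$ be a set of positive semi-definite matrices. We consider two classes of models.
\begin{itemize}
\item $\cP_1(\cC)$ consists of all models with \eqref{bounded} and $\E[\bv\bv^\top]\in\cC$. The noise may depend on $X$ in any way.
\item $\cP_2(\cC)$ consists of the models in $\cP_1(\cC)$ in which $\bv$ is independent of $X$.
\end{itemize}
For $p=1,2$ the minimax risk is
\[
 R_p(\cC):=\inf_T\sup_{\cP_p(\cC)}\E|T-\theta|,
\]
where $T$ runs over all measurable functions of the observations.

\subsection{Quadratic estimators}
For $C\in\cC$ we put $G:=\nabla C^{1/2}$ and $\Gamma:=GG^\top$. Thus $\Gamma$ is the second-moment matrix of $\nabla\bv$. For $A\in\bS^N$ define
\begin{equation}\label{L}
 L_p(A,C):=\int_0^1\|\Phi^\top A\Phi-h\|_1\dd t+\|A\|_2+\|AG\|_p+\|G^\top AG\|_1 .
\end{equation}
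The two classes of models differ only in the norm of $AG$.

\begin{proposition}\label{upper}
For every $A\in\bS^N$ and every model in $\cP_p(\{C\})$,
\begin{align}
 \E|\by^\top A\by-\bx^\top A\bx|&\le4\|AG\|_p+\|G^\top AG\|_1,\label{up1}\\
 \E|\by^\top A\by-\theta|&\le5L_p(A,C).\label{up2}
\end{align}
\end{proposition}

\begin{proof}
Write $\bx=\bM_1+\mathbf a$, where $\bM_t=\int_0^t\Phi\sigma\dd W$ and $\mathbf a=\int_0^1\Phi b\dd t$. By \eqref{bounded} and \eqref{iso} we have $|\mathbf a|\le1$ and $\E[\bM_t\bM_t^\top]\preceq I$. Therefore $\E[\bx\bx^\top]\preceq4I$. We can also write $\bv=C^{1/2}\eta$ with $\E[\eta\eta^\top]\preceq I$.

If $\E[\zeta\zeta^\top]\preceq I$, the singular value decomposition and the Cauchy--Schwarz inequality give $\E|\zeta^\top B\eta|\le\|B\|_1$ for every matrix $B$. If $\zeta$ is moreover independent of $\eta$, then $\E[(\zeta^\top B\eta)^2]\le\|B\|_2^2$. Since
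\[
 \by^\top A\by-\bx^\top A\bx=2\bx^\top AG\eta+\eta^\top G^\top AG\eta,
\]
the choices $\zeta=\bx/2$ and $\zeta=\eta$ prove \eqref{up1}.

By It\^o's formula,
\begin{equation}\label{ito}
 \bM_1^\top A\bM_1-\theta=\int_0^1\tr\big((\Phi^\top A\Phi-h)\Sigma\big)\dd t+2\int_0^1\bM_t^\top A\Phi\sigma\dd W_t .
\end{equation}
The first term is bounded in absolute value by the first term of \eqref{L}. The second has mean square at most
\[
 4\int_0^1\E|\Phi^\top A\bM_t|^2\dd t\le4\int_0^1\tr(A\Phi\Phi^\top A)\dd t=4\|A\|_2^2 .
\]
Finally, $|\mathbf a^\top A\mathbf a|\le\|A\|_2$ and $2\E|\mathbf a^\top A\bM_1|\le2\E|A\bM_1|\le2\|A\|_2$. Adding these bounds to \eqref{up1} gives \eqref{up2}.
\end{proof}

\subsection{Lower bounds by relative entropy}
Let $\cH(Q|P)$ be the relative entropy, and let $\bar\cH=\cH(Q|P)+\cH(P|Q)$. For centered Gaussian laws with covariance matrices $S_0,S_1\succeq\kappa I$, $\kappa>0$, we have
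\begin{equation}\label{entropy}
 \bar\cH=\frac12\tr\big(S_0^{-1}(S_1-S_0)S_1^{-1}(S_1-S_0)\big)\le\frac{\|S_1-S_0\|_2^2}{2\kappa^2}.
\end{equation}
We use Le Cam's two-point method in the following form.

\begin{lemma}\label{twopoint}
Consider two models in which $\theta$ takes deterministic values $\theta_\pm$ and the laws of $\by$ satisfy $\bar\cH\le2/3$. In both, replace $X_0$ by an independent $N(0,s^2I_J)$ vector. If $s$ is large enough, then every estimator $T$ satisfies
\[
 \max_\pm\E_\pm|T-\theta_\pm|\ge|\theta_+-\theta_-|/4 .
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, the total variation distance between the laws of $\by$ is at most $6^{-1/2}<1/2$. The data are equivalent to $((Y^j_0)_j,\by)$. In each model, the total variation distance between the law of this pair and $N(0,s^2I_J)\otimes\mathrm{Law}(\by)$ tends to zero as $s\to\infty$. For large $s$, the two laws of the data thus have a common part of mass at least $1/2$. Integrate $|T-\theta_+|+|T-\theta_-|\ge|\theta_+-\theta_-|$ against that part.
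\end{proof}

Put $p'=2$ if $p=2$, and $p'=\infty$ if $p=1$. We call a measurable $\delta:[0,1]\to\bS^J$ \emph{admissible} for $(C,p)$ if $\|\delta(t)\|_\infty\le1$ for all $t$ and
\begin{equation}\label{cert}
 \int_0^1\Phi\delta\Phi^\top\dd t=D+\sym(GF^\top)+GKG^\top
\end{equation}
for some $D\in\bS^N$, $F\in\mathbb R^{N\times(N+J)}$ and $K\in\bS^{N+J}$ with
\[
 \|D\|_2\le1,\qquad\|F\|_{p'}\le1,\qquad\|K\|_\infty\le1 .
\]
The next proof shows that a change of the volatility in an admissible direction can be offset by a change of the noise, up to bounded entropy.

\begin{proposition}\label{lower}
If $\delta$ is admissible for $(C,p)$, then
\[
 R_p(\{C\})\ge\frac1{32}\int_0^1\tr(h\delta)\dd t .
\]
The bound already holds for models with centered noise, $b=0$ and $\Sigma=\frac12I\pm\frac18\delta$.
\end{proposition}

\begin{proof}
Take $b=0$ and $\Sigma_\pm=\frac12I\pm\frac18\delta$. Then $\theta_+-\theta_-=\frac14\int\tr(h\delta)\dd t$, and $\bx$ is Gaussian with covariance $\frac12I\pm\frac18\int\Phi\delta\Phi^\top\dd t$. Let $\bv=C^{1/2}\eta$, where $\eta$ is centered Gaussian with covariance $\frac12I\mp\frac18K$.

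If $p=2$, take $\eta$ independent of $X$. If $p=1$, take $(\bx,\eta)$ jointly Gaussian with $\E[\bx\eta^\top]=\mp\frac1{16}F$. This is possible because the joint covariance matrix is within $\frac18+\frac1{16}$ of $\frac12I$ in operator norm, so that $\eta$ can be drawn from its conditional law given $\bx$.

Put $S=I+\Gamma$. By \eqref{cert},
\[
 \Cov(\by)=\frac12S\pm\frac18\big(D+1_{\{p=2\}}\sym(GF^\top)\big)=:\frac12S^{1/2}\Big(I\pm\frac Z4\Big)S^{1/2}.
\]
Since $S^{-1/2}$ and $S^{-1/2}G$ are contractions, $\|Z\|_2\le2$. If $z_i$ are the eigenvalues of $Z$, the identity in \eqref{entropy} gives
\[
 \bar\cH=\frac12\sum_i\frac{z_i^2/4}{1-z_i^2/16}\le\frac23 .
\]
By Lemma \ref{twopoint}, every estimator has risk at least $\frac1{16}\int\tr(h\delta)\dd t$ in one of these two models.

It remains to make the noise covariance equal to $C$. Toss an independent fair coin. On tails, replace $\eta$ by an independent centered Gaussian vector with covariance $\frac32I\pm\frac18K$. Now $\E[\eta\eta^\top]=I$, so both models belong to $\cP_p(\{C\})$. Each risk is at least half of its previous value.
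\end{proof}

\subsection{The minimax theorem}
The two bounds match by duality.

\begin{tm}\label{main}
Let $\cC$ be nonempty, compact and convex, and let $p\in\{1,2\}$. Then
\begin{equation}\label{value}
 \cL_p(\cC):=\min_{A\in\bS^N}\max_{C\in\cC}L_p(A,C)=\max_{C\in\cC}\min_{A\in\bS^N}L_p(A,C),
\end{equation}
and, for every $J$, every sampling scheme and every $h$,
\[
 \frac1{32}\,\cL_p(\cC)\le\sup_{C\in\cC}R_p(\{C\})\le R_p(\cC)\le5\,\cL_p(\cC).
\]
The upper bound is achieved by $\by^\top A\by$, where $A$ is a minimizer on the left of \eqref{value}.
\end{tm}

\begin{proof}
The function $L_p$ is continuous, and it is convex and coercive in $A$. It is also concave in $C$. Indeed, $\Gamma=\nabla C\nabla^\top$ is linear in $C$, and both $\|AG\|_2=(\tr A\Gamma A)^{1/2}$ and $\|AG\|_1=\tr[(A\Gamma A)^{1/2}]$ are concave in $\Gamma$. The last term is concave because
\[
 \|G^\top AG\|_1=\max\{\tr(\nabla^\top A\nabla M):-C\preceq M\preceq C\}.
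\]
Sion's theorem \cite{S} allows the exchange of infimum and supremum for a continuous convex-concave function on a product of convex sets, one of which is compact. This gives \eqref{value}. The upper bound now follows from Proposition \ref{upper}.

Let $C$ be a maximizer on the right of \eqref{value}. Equip
\[
 L^1\big([0,1];(\bS^J,\|\cdot\|_1)\big)\times(\bS^N,\|\cdot\|_2)\times(\mathbb R^{N\times(N+J)},\|\cdot\|_p)\times(\bS^{N+J},\|\cdot\|_1)
\]
with the sum of the four norms. Then $\cL_p(\cC)$ is the distance from $(h,0,0,0)$ to the finite-dimensional subspace
\[
 \{(\Phi^\top A\Phi,\,A,\,AG,\,G^\top AG):A\in\bS^N\}.
\]
By the Hahn--Banach theorem, some linear functional of norm at most one vanishes on this subspace and equals $\cL_p(\cC)$ at $(h,0,0,0)$. Represent it, through the trace pairing, as $(\delta,-D,-F,-K)$. The norm bound says that $\|\delta(t)\|_\infty$, $\|D\|_2$, $\|F\|_{p'}$ and $\|K\|_\infty$ are at most one, after changing $\delta$ on a null set. Vanishing on the subspace is exactly \eqref{cert}. Thus $\delta$ is admissible and $\int\tr(h\delta)\dd t=\cL_p(\cC)$. Proposition \ref{lower} completes the proof.
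\end{proof}

\begin{remark}
A sequence of such problems therefore admits an estimator that is uniformly consistent in $L^1$ if and only if $\cL_p(\cC)\to0$. Knowing which $C\in\cC$ is the true one lowers the worst-case risk by at most a constant factor. If $\cC$ contains all matrices between $0$ and $C$ whenever it contains $C$, the coin toss is unnecessary, and the lower bound holds with Gaussian noise.
\end{remark}

\begin{remark}
The idea of matching a two-point lower bound with an explicit estimator by convex duality comes from the theory of linear functionals; see Donoho \cite{D}, Juditsky and Nemirovski \cite{JN}, and Polyanskiy and Wu \cite{PW}. What is specific to our problem is the functional \eqref{L} and the realization of each dual variable by a model of price and noise.
\end{remark}

\section{Optimality of the Kunitomo--Sato method}\label{sec:KS}

\subsection{The KS estimator of an arbitrary covariance}
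Let $J=1$, $h\equiv1$ and $n=n^1$. The grid and the matrix $C$ are arbitrary. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $u_1,\dots,u_n$. Following \cite{ANW}, we associate with $C$ the Kunitomo--Sato (KS) likelihood function $-m\log c-c^{-1}\sum_{l\le m}(u_l^\top\by)^2$. It is maximized in $c$ by
\[
 V^C_m:=\frac1m\sum_{l=1}^m(u_l^\top\by)^2 .
\]
Put
\[
 \beta_m:=\int_0^1\Big|\frac1m\sum_{l=1}^m(u_l^\top\Phi)^2-1\Big|\dd t,\qquad
 \varepsilon:=1\wedge\min_{1\le m\le n}\big(m^{-1/2}\vee\lambda_m^{p/2}\big).
\]

\begin{proposition}\label{KS}
We have $R_p(\{C\})\ge\varepsilon/32$, even if $\Sigma$ is known to be constant. If $\lambda_m\le1$, then
\[
 \sup_{\cP_p(\{C\})}\E|V^C_m-\theta|\le5\beta_m+15\big(m^{-1/2}\vee\lambda_m^{p/2}\big),
\]
and the term $5\beta_m$ can be omitted for models with constant $\Sigma$.
\end{proposition}

\begin{proof}
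Let $\Pi$ be the projection onto the span of those $u_l$ with $\lambda_l^{p/2}<\varepsilon$. By the definition of $\varepsilon$, its rank is at most $\varepsilon^{-2}$. Let $\Lambda$ be the inverse of $\Gamma$ on the range of $I-\Pi$, extended by zero. Then $\delta\equiv\varepsilon$ is admissible, with $D=\varepsilon\Pi$ and
\[
 (F,K)=(0,\ \varepsilon G^\top\Lambda^2G)\quad\text{if }p=2,\qquad
 (F,K)=(\varepsilon\Lambda G,\ 0)\quad\text{if }p=1 .
\]
Proposition \ref{lower} gives the lower bound.

For $A=m^{-1}\sum_{l\le m}u_lu_l^\top$, the four terms of \eqref{L} are at most $\beta_m$, $m^{-1/2}$, $m^{1/p-1}\lambda_m^{1/2}$ and $\lambda_m$. Hence \eqref{up2} gives the upper bound. If $\Sigma$ is constant, the first term on the right of \eqref{ito} equals $\Sigma(\tr A-1)=0$.
\end{proof}

For constant volatility, $V^C_m\wedge1$ with the best $m$ is thus minimax up to an absolute constant, whatever the covariance and the grid. The three estimators discussed in \cite{ANW} correspond, up to normalization, to white noise with $v_0=0$, with $v_0=v_n$, and with no boundary condition. We now study the third one for general $\Sigma$.

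\subsection{White noise and unequal sampling frequencies}
Let $J$ be arbitrary, $t^j_k=k/n^j$, and $C=\nu I$ with $\nu>0$. Then $\Gamma$ is block diagonal. By \cite[Lemma 4.1]{ANW}, its $j$th block has the orthonormal eigenvectors and eigenvalues
\[
 u^j_l=\Bigg(\sqrt{\frac2{n^j+1}}\sin\frac{kl\pi}{n^j+1}\Bigg)_{k=1}^{n^j},\qquad
 \lambda^j_l=4\nu n^j\sin^2\frac{l\pi}{2(n^j+1)}\asymp\frac{l^2}{n^j}.
\]
We regard $u_l^j$ as a vector in $\mathbb R^N$. In this subsection the constants in $\asymp$ and $\lesssim$ depend only on $\nu$.

Fix $j$ and $j'$, possibly equal, with $n:=n^j\le n':=n^{j'}$. Let $h=\sym(e_je_{j'}^\top)$, so that $\theta=\int_0^1\Sigma^{j,j'}\dd t$. With a symmetric normalization, the multivariate estimator of \cite{ANW} is
\[
 \tilde V^{j,j'}_m:=\frac2m\sum_{l=1}^m\Bigg(\sum_{k=1}^{n}\sin\Big(\frac{kl\pi}{n+1}\Big)\Delta Y^j_k\Bigg)\Bigg(\sum_{k=1}^{n'}\sin\Big(\frac{kl\pi}{n'+1}\Big)\Delta Y^{j'}_k\Bigg).
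\]

\begin{tm}\label{white}
We have
\[
 R_2(\{\nu I\})\asymp(nn')^{-1/10}\vee n^{-1/4},\qquad R_1(\{\nu I\})\asymp n^{-1/6}.
\]
These rates are attained by $\tilde V_m^{j,j'}$ with $m=\lceil(nn')^{1/5}\wedge n^{1/2}\rceil$ and $m=\lceil n^{1/3}\rceil$, respectively. In particular, $R_2(\{\nu I\})\asymp n^{-1/5}$ when $n=n'$.
\end{tm}

\begin{proof}
We have $\tilde V^{j,j'}_m=\by^\top A\by$ with
\[
 A=\frac\kappa m\sym U,\qquad U=\sum_{l\le m}u^j_l(u^{j'}_l)^\top,\qquad \kappa=\sqrt{(1+1/n)(1+1/n')}\le2 .
\]
For $t\in((k-1)/n,k/n]$ we have $|t-k/(n+1)|\le1/n$, and likewise for $n'$. Hence $\Phi^\top A\Phi=g(t)h$ on $(0,1]$, where
\[
 g(t)=1-\frac1m\sum_{l\le m}\cos(2\pi lt)+O(m/n).
\]
The cosine average has $L^2$ norm $(2m)^{-1/2}$. The matrices $UG$, $U^\top G$ and $G^\top UG$ have rank $m$, and their operator norms are $(\lambda_m^{j'})^{1/2}$, $(\lambda_m^{j})^{1/2}$ and $(\lambda_m^j\lambda_m^{j'})^{1/2}$. Therefore
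\[
 L_p(A,\nu I)\lesssim m^{-1/2}+\frac mn+\frac{m^{1/p}}{\sqrt n}+\frac{m^2}{\sqrt{nn'}} .
\]
The upper bounds follow from \eqref{up2} with the stated values of $m$.

For the lower bounds take $\delta\equiv\varepsilon h$ with $0<\varepsilon\le1$, so that $\tr(h\delta)\ge\varepsilon/2$. The left side of \eqref{cert} is $\varepsilon\sym B$, where $B=\int_0^1\Phi e_j(\Phi e_{j'})^\top\dd t$. This matrix is supported in the block $(j,j')$, and $\|B\|_\infty\le1$ by \eqref{iso}. For $m\le n$, let $\Pi$ and $\Pi'$ be the projections onto the spans of $(u^j_l)_{l<m}$ and $(u^{j'}_l)_{l<m}$. Put $G^+=G^\top\Gamma^{-1}$, so that $GG^+=I$ and $|G^+u|=|\Gamma^{-1/2}u|$. We give three solutions of \eqref{cert}; any of $F$, $K$ not mentioned is zero.

(i) Let $p=2$, $n'\le n^{3/2}$ and $m=\lceil(nn')^{1/5}\rceil$. Put $B_1=(I-\Pi)B(I-\Pi')$ and
\[
 D=\varepsilon\sym(B-B_1),\qquad K=\varepsilon\,G^+(\sym B_1)(G^+)^\top .
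\]
Since $B-B_1=\Pi B+(I-\Pi)B\Pi'$, we have $\|D\|_2\le2\varepsilon\sqrt m$. Also $\|K\|_\infty\le\varepsilon(\lambda^j_m\lambda^{j'}_m)^{-1/2}$. So $\delta$ is admissible for some $\varepsilon\asymp(nn')^{-1/10}$.

(ii) Let $p=2$ and $n'>n^{3/2}$. With $S=I+\Gamma$, put
\[
 D=\varepsilon\sym(S^{-1}B),\qquad F^\top=\varepsilon\,G^\top S^{-1}B .
\]
Then
\[
 \|D\|_2^2+\|F\|_2^2\le\varepsilon^2\tr(B^\top S^{-1}B)\le\varepsilon^2\sum_{l\le n}(1+\lambda^j_l)^{-1}\lesssim\varepsilon^2\sqrt n .
\]
So $\delta$ is admissible for some $\varepsilon\asymp n^{-1/4}$.

(iii) Let $p=1$ and $m=\lceil n^{1/3}\rceil$. Put
\[
 D=\varepsilon\sym(\Pi B),\qquad F^\top=\varepsilon\,G^+(I-\Pi)B .
\]
Then $\|D\|_2\le\varepsilon\sqrt m$ and $\|F\|_\infty\le\varepsilon(\lambda_m^j)^{-1/2}$. So $\delta$ is admissible for some $\varepsilon\asymp n^{-1/6}$.

In each case Proposition \ref{lower} gives the claimed bound.
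\end{proof}

\begin{remark}
The rate $n^{-1/5}$ is familiar from the SIML method \cite{KSK} and from positive semi-definite realized kernels \cite{BNHLS}, where it falls short of $n^{-1/4}$. Theorem \ref{white} shows that no estimator improves on it if the noise is only known to be white, even with $\nu$ known. Bias corrections such as that of \cite{O} do better because, under their stronger assumptions, the noise term concentrates around its mean.
\end{remark}

\section{The adjusted estimator under dependent noise}\label{sec:INA}

\subsection{The size of the noise term}
From now on $J=1$, $h\equiv1$ and $t_k=k/n$, and the constants in $\asymp$, $\lesssim$ and $\gtrsim$ are absolute. A \emph{profile} is a nonincreasing function $\rho:[1,\infty)\to(0,\infty)$ such that $\ell\rho(\ell)$ is nondecreasing. Let $\cC_n(\rho)$ be the set of second-moment matrices of those noises for which
\begin{equation}\label{block}
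 \E\Bigg[\Big(\frac1\ell\sum_{k=i}^{i+\ell-1}v_k\Big)^2\Bigg]\le\rho(\ell)\qquad\text{whenever }0\le i\le i+\ell-1\le n .
\end{equation}
White noise satisfies this with $\rho(\ell)=\nu/\ell$. If $|\E[v_kv_{k'}]|\le(1+|k-k'|)^{-\alpha}$ with $0<\alpha<1$, then \eqref{block} holds with a multiple of $\ell^{-\alpha}$. No stationarity is required.

All lower bounds in this section use one autoregressive noise. That such a process is hard to tell from a random walk is a classical observation in the unit root literature \cite{C}. For $1\le m\le n$ and i.i.d.\ standard normal variables $(\zeta_i)_{i\in\mathbb Z}$, put
\[
 q=1-\frac m{2n},\qquad w_k=n^{-1/2}\sum_{i\ge0}q^i\zeta_{k-i},\qquad
 \Psi=\Big(\frac{1-q}{1+q}\,q^{|k-k'|}\Big)_{k,k'=1}^n .
\]
Write $\mathbf w=(w_0,\dots,w_n)^\top$ and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)^\top$. Spectral densities are normalized so that $\zeta$ has density one.

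\begin{lemma}\label{AR}
\begin{enumerate}[{\rm(a)}]
\item The sequence $w$ has variance at most $2/m$ and spectral density at most $4n/m^2$. If $4a^2\le m\rho(n/m)$, then $aw$ satisfies \eqref{block}.
\item We have $0\preceq\Psi\preceq I$, $\|\Psi\|_2^2\le\tr\Psi\le m/3$, and
\[
 \Cov(\nabla\mathbf w)=\frac{I-\Psi}q,\qquad 2\sym\E[\nabla\mathbf w\,\boldsymbol\zeta^\top]=\frac{1+q}q(I-\Psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The variance is $1/(n(1-q^2))$, and the density is $1/(n|1-qz|^2)$ for $|z|=1$. This gives the two bounds in (a). It follows that the mean of $\ell$ consecutive terms of $w$ has variance at most $(4/m)\min\{1,n/(m\ell)\}$. The two monotonicity properties of a profile give $\rho(\ell)\ge\rho(n/m)\min\{1,n/(m\ell)\}$, which proves (a).

The matrix $\Psi$ is the Toeplitz matrix of $\psi=(1-q)^2/|1-qz|^2\in[0,1]$. Its trace is $n(1-q)/(1+q)\le m/3$, because $q\ge1/2$. The sequence $\sqrt n\Delta w$ is obtained from $\zeta$ by the filter $(1-z)/(1-qz)$. Since $|1-qz|^2=(1-q)^2+q|1-z|^2$, we have
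\[
 \Big|\frac{1-z}{1-qz}\Big|^2=\frac{1-\psi}q,\qquad 2\,\mathrm{Re}\,\frac{1-z}{1-qz}=\frac{1+q}q(1-\psi),
\]
which proves (b).
\end{proof}

The following proposition is a sharp form of \eqref{source}, which is the case $\rho(\ell)=\nu/\ell$. The upper bound controls low frequencies by short sums, as in Gallagher's lemma \cite{G}.

\begin{proposition}\label{noise}
For every profile $\rho$ and all $1\le m\le n$,
\[
 \frac16\,m\rho(n/m)\le\sup_{\cC_n(\rho)}\E[\tilde V_m(v)]\le\pi^4\,m\rho(n/m).
\]
\end{proposition}

\begin{proof}
Put $\omega_l=l\pi/(n+1)$ and $c_l=\sum_{k=0}^n\cos((k+\frac12)\omega_l)v_k$. Summation by parts gives $\sum_{k=1}^n\sin(k\omega_l)\Delta v_k=-2\sin(\omega_l/2)c_l$, so that
\begin{equation}\label{parts}
 \tilde V_m(v)\le\frac{2\pi^2m}{(n+1)^2}\sum_{l=1}^mc_l^2 .
\end{equation}
Extend $v$ to a sequence of period $2n+2$ by $v_{-1-k}=v_k$. Its discrete Fourier transform has modulus $2|c_l|$ at $\pm\omega_l$.

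Let $\ell=\lfloor n/m\rfloor$ and $\bar v_k=\ell^{-1}(v_k+\dots+v_{k+\ell-1})$. This sum splits into at most two blocks of the original sequence, of lengths $\ell_1+\ell_2=\ell$. The sum over a nonempty block has mean square at most $\ell_i^2\rho(\ell_i)\le\ell_i\ell\rho(\ell)$. Hence $\E[\bar v_k^2]\le2\rho(\ell)$.

For $l\le m$ we have $\ell\omega_l\le\pi$, so the averaging multiplies the modulus of the transform at $\pm\omega_l$ by
\[
 \frac{\sin(\ell\omega_l/2)}{\ell\sin(\omega_l/2)}\ge\frac2\pi .
\]
Parseval's identity over one period now yields
\[
 \frac{32}{\pi^2}\sum_{l=1}^m\E[c_l^2]\le(2n+2)\sum_{k=0}^{2n+1}\E[\bar v_k^2]\le8(n+1)^2\rho(\ell).
\]
Since $\ell\ge n/(2m)$, we have $\rho(\ell)\le2\rho(n/m)$. With \eqref{parts} this proves the upper bound.

For the lower bound, note that $\tilde V_m(Y)=\by^\top A\by$ with $A=\frac{n+1}{nm}\Pi$, where $\Pi$ is an orthogonal projection of rank $m$. Take $v=aw$ with $4a^2=m\rho(n/m)$. Lemma \ref{AR} gives
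\[
 \E[\tilde V_m(v)]\ge\frac{a^2}m\tr\big(\Pi(I-\Psi)\big)\ge\frac23a^2 .\qedhere
\]
\end{proof}

\subsection{Optimality for every profile}

\begin{tm}\label{profile}
Let $\rho$ be a profile and $p\in\{1,2\}$, and put $g_m=m\rho(n/m)$. For $1\le m\le n$,
\begin{equation}\label{riskV}
 \sup_{\cP_p(\cC_n(\rho))}\E|\tilde V_m(Y)-\theta|\lesssim m^{-1/2}+g_m^{p/2}+g_m .
\end{equation}
Moreover,
\[
 R_p(\cC_n(\rho))\asymp1\wedge\min_{1\le m\le n}\big(m^{-1/2}+g_m^{p/2}\big),
\]
and this order is attained by $\tilde V_m(Y)\wedge1$ with the minimizing $m$. The lower bound already holds for constant volatility and stationary Gaussian noise.
\end{tm}

\begin{proof}
Let $A=\frac{n+1}{nm}\Pi$ as above. On the $k$th sampling interval,
\[
 \Phi^\top A\Phi=1-\frac1m\sum_{l\le m}\cos(2k\omega_l).
\]
By Parseval's identity on $\mathbb Z/(n+1)\mathbb Z$, the first term of \eqref{L} is at most $\sqrt{2/m}$. The second is at most $2m^{-1/2}$. The fourth equals $\tr(A\Gamma)=\E[\tilde V_m(v)]\le\pi^4g_m$. For the third, we have
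\begin{equation}\label{cross}
 \|AG\|_2^2\le\frac2m\tr(A\Gamma),\qquad\|AG\|_1^2\le m\|AG\|_2^2\le2\tr(A\Gamma).
\end{equation}
Proposition \ref{upper} gives \eqref{riskV}. Since $0\le\theta\le1$, the upper bound on $R_p$ follows.

For the lower bound let $X=X_0+W/2$ and $v=aw$ with $a>0$. If $p=2$, take $\zeta$ independent of $X$. If $p=1$, take $\zeta_k=\sqrt n(W_{k/n}-W_{(k-1)/n})$ for $1\le k\le n$, and the other $\zeta_k$ independent of $X$. By Lemma \ref{AR},
\begin{equation}\label{covy}
 \Cov(\by)=\Big(\frac14+\gamma\Big)I-\gamma\Psi,\qquad
 \gamma=\frac{a^2}q+1_{\{p=1\}}\frac{a(1+q)}{2q}\ge a^p .
\end{equation}
Compare this model with the noiseless one in which $\Sigma\equiv\frac14+\gamma$. By \eqref{entropy} with $\kappa=1/4$,
\begin{equation}\label{entAR}
 \bar\cH\le8\gamma^2\|\Psi\|_2^2\le\tfrac83\,m\gamma^2 .
\end{equation}
Choose $a$ so that $\gamma=\frac14(m^{-1/2}\wedge g_m^{p/2})$. Then $4a^2\le g_m$, so both models are in the class. Lemma \ref{twopoint} gives
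\begin{equation}\label{each}
 R_p(\cC_n(\rho))\ge\tfrac1{16}\big(m^{-1/2}\wedge g_m^{p/2}\big),\qquad1\le m\le n .
\end{equation}
In the same way, the two noiseless models with $\Sigma\equiv\frac14$ and $\Sigma\equiv\frac14(1+n^{-1/2})$ give $R_p(\cC_n(\rho))\ge n^{-1/2}/16$.

If $g_1>1$, use \eqref{each} with $m=1$. Otherwise let $m_*$ be the largest $m\le n$ with $g_m^{p/2}\le m^{-1/2}$. The minimum in the theorem is then at most $2m_*^{-1/2}$. We obtain $R_p(\cC_n(\rho))\gtrsim m_*^{-1/2}$ from \eqref{each} at $m_*+1$ if $m_*<n$, and from the noiseless bound if $m_*=n$.
\end{proof}

For example, Theorem \ref{profile} gives the following minimax rates.
\[
\begin{array}{c|cc}
 \rho(\ell)&\text{noise independent of }X&\text{arbitrary dependence}\\ \hline
 \ell^{-1}&n^{-1/5}&n^{-1/6}\\
 \ell^{-\alpha},\ 0<\alpha<1&n^{-\alpha/(2\alpha+3)}&n^{-\alpha/(2\alpha+4)}\\
 (1+\log\ell)^{-1}&(\log n)^{-1/3}&(\log n)^{-1/4}
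\end{array}
\]

\begin{remark}
The rate $n^{-1/6}$ cannot be improved even if the noise is known to be i.i.d.\ $N(0,\nu)$ and independent of the future increments of $W$. To see this, take $m=\lceil n^{1/3}\rceil$ and $a=\min\{1/4,\sqrt\nu/2\}m^{-1/2}$ in the construction for $p=1$. The spectral density of $aw$ is at most $\nu$. Adding an independent stationary Gaussian sequence with the complementary density makes the noise i.i.d.\ $N(0,\nu)$. Then
\[
 \Cov(\by)=\Big(\frac14+\gamma\Big)I-\gamma\Psi+\nu\nabla\nabla^\top,\qquad\gamma=\frac{a(1+q)}{2q}\in[a,3a/2].
\]
The bound \eqref{entAR} holds against the model with $\Sigma\equiv\frac14+\gamma$ and independent i.i.d.\ $N(0,\nu)$ noise, so Lemma \ref{twopoint} applies.
\end{remark}

\begin{remark}
By \eqref{up1} and \eqref{cross}, $\sqrt m\,(\tilde V_m(Y)-\tilde V_m(X))\to0$ in $L^1$ whenever $m\,g_m^{\,p}\to0$. In that range, any limit law for $\sqrt m\,(\tilde V_m(X)-\theta)$ passes to the noisy data. For white noise independent of $X$ the range is $m=o(n^{2/5})$, as in \cite{O}, but serial independence and fourth moments are not needed.
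\end{remark}

\subsection{The limits of consistency}
We call a sequence of estimators $T_n$ \emph{uniformly consistent} on a sequence of classes if the supremum of $\mathbf P(|T_n-\theta|>\epsilon)$ over the $n$th class tends to zero for each $\epsilon>0$.

\begin{tm}\label{consistency}
\begin{enumerate}[{\rm(a)}]
\item Let $(v_k)_{k\ge0}$ be any wide-sense stationary sequence, which may depend on $X$ in any way. There is a deterministic sequence $m_n^\circ\to\infty$ such that $\E|\tilde V_m(Y)-\theta|\lesssim m^{-1/2}$ for all $1\le m\le m_n^\circ$.
\item Let $(T_n)$ be any sequence of estimators. There is a deterministic sequence $m_n\to\infty$ with the following property. For every profile $\rho$ such that $T_n$ is uniformly consistent on $\cP_2(\cC_n(\rho))$, the estimator $\tilde V_{m_n}(Y)$ is uniformly consistent on the larger class $\cP_1(\cC_n(\rho))$.
\item Let $(T_n)$ be any sequence of estimators. There exist $c\in\{1/4,1/2\}$ and a fixed centered stationary Gaussian noise, with autocovariances tending to zero, such that $T_n$ does not converge to $c$ in probability. Here $X=X_0+\sqrt c\,W$ with $X_0\sim N(0,1)$, and the noise is independent of $X$.
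\end{enumerate}
\end{tm}

\begin{proof}
(a) By von Neumann's ergodic theorem, the averages of $v$ converge in $L^2$ to some $v_\infty$. Subtracting $v_\infty$ from the noise does not change the estimator. After this subtraction, the left side of \eqref{block} is a number $\tau(\ell)$ that does not depend on $i$ and tends to zero. Then
\[
 \rho(\ell):=\ell^{-1}+\sup_{k\ge1}\tau(k)\min\{1,k/\ell\}
\]
is a profile that dominates $\tau$ and tends to zero. Let $m_n^\circ$ be the largest $m\le n$ with $m^2\rho(n/m)\le1$, or zero if there is none. Then $m_n^\circ\to\infty$, and $g_m\le1/m$ for $m\le m_n^\circ$. Apply \eqref{riskV} with $p=1$.

(b) Let $X_0\sim N(0,1)$ be independent of everything else. Let $P_n$ be the law of the data when $\Sigma\equiv1/2$ and there is neither drift nor noise. For $1\le\mu\le n$, let $Q_{n,\mu}$ be the law of the data in the model \eqref{covy} with $p=2$, $m=\mu$ and $\gamma=1/4$. In that model $\Sigma\equiv1/4$ and $a^2\le1/4$, so the noise has variance at most $1/(2\mu)$.

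Under $P_n$, the variable $Y_0$ is standard normal and independent of $\by$. Under $Q_{n,\mu}$, its conditional law given $\by$ is a mixture of the laws $N(v_0,1)$. The chain rule, convexity of the entropy and \eqref{entAR} therefore give
\[
 \cH(Q_{n,\mu}|P_n)\le\mu/6+\E[v_0^2]/2\le\mu .
\]
For any event $\mathcal E$, the standard inequality $Q(\mathcal E)\log(1/P(\mathcal E))\le\cH(Q|P)+\log2$ now yields
\begin{equation}\label{contig}
 Q_{n,\mu}(\mathcal E)\le\frac{2\mu}{\log(1/P_n(\mathcal E))}.
\end{equation}

Let $\mathcal E_n=\{T_n\le3/8\}$. The noiseless model belongs to every class, so we may assume that $P_n(\mathcal E_n)\to0$; otherwise there is nothing to prove. By \eqref{contig}, there are integers $\mu_n\to\infty$ with $\mu_n\le n$ and $Q_{n,\mu_n}(\mathcal E_n)\to0$. Put $m_n=\lceil\sqrt{\mu_n}\,\rceil$.

Under $Q_{n,\mu_n}$, the error of $T_n$ exceeds $1/8$ with probability tending to one. If $T_n$ is uniformly consistent on $\cP_2(\cC_n(\rho))$, this model must lie outside that class for all large $n$. Lemma \ref{AR}(a) then forces $\mu_n\rho(n/\mu_n)<1$. Hence $m_n\rho(n/m_n)\le m_n/\mu_n\to0$, and \eqref{riskV} with $p=1$ proves the claim.

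(c) We may assume that $T_n$ is consistent for $c=1/2$ under every noise of the stated kind. Let $v^{(0)}$ be i.i.d.\ standard normal, and let $n_0=1$. Given $v^{(i-1)}$ and $n_{i-1}$, put $\mu_i=4^i(n_{i-1}+1)$. Choose $n_i\ge\mu_i$ so large that $\mathcal E_{n_i}$ has probability at most $e^{-2i\mu_i}$ when $c=1/2$ and the noise is $v^{(i-1)}$. Let $v^{(i)}$ be $v^{(i-1)}$ plus an independent copy of the stationary sequence $aw$ used in $Q_{n_i,\mu_i}$.

Adding the same independent noise to two models does not increase their relative entropy. So \eqref{contig} remains valid after adding $v^{(i-1)}$ to both. Consequently $\mathcal E_{n_i}$ has probability at most $1/i$ when $c=1/4$ and the noise is $v^{(i)}$.

The variances of the added sequences are summable. Hence $v^{(i)}$ converges in $L^2$, coordinatewise, to a centered stationary Gaussian sequence $v$ whose autocovariances tend to zero. Conditioning on everything except $v^{(0)}$ shows that, at sample size $n_i$, the laws of the data under $v$ and $v^{(i)}$ differ in total variation by at most
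\[
 \Bigg(\sum_{k=0}^{n_i}\E\big[(v_k-v_k^{(i)})^2\big]\Bigg)^{1/2}\le\Bigg((n_i+1)\sum_{i'>i}\frac1{2\mu_{i'}}\Bigg)^{1/2}\le2^{-i}.
\]
Thus $\mathbf P(T_{n_i}\le3/8)\to0$ when $c=1/4$ and the noise is $v$.
\end{proof}

\begin{remark}
Part {\rm(c)} is in the spirit of M\"uller's result \cite{M} on the fragility of consistent long-run variance estimators. Inductive constructions of this kind are known from estimation for ergodic processes; see \cite{AN}.
\end{remark}

\section{Concluding Remark}\label{sec:conc}
When the noise is specified by its second moments alone, the best quadratic estimator and the two-point entropy bound agree up to absolute constants. The initial-noise adjusted estimator attains this common order for white noise and for every profile. Its best cut-off depends on the profile, and Theorem \ref{consistency} shows that no data-driven choice removes this dependence entirely. We have not determined the sharp constants, and we have not treated jumps or sampling times that depend on the price.

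\end{document}
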